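# Regret Minimisation in Multi-Armed Bandits That Forget at Every Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of *memoryless* bandit policies, which hold one arm at a time and forget all observations whenever they leave it. Such policies are known to attain the best long-run average reward. We find how fast they can do so when neither the instance nor the horizon $T$ is known.

On an instance with gap $\Delta$, a simple policy incurs regret at most $\ln^{[\Delta-o(1)]}T$, a *fractional iterate* of the logarithm. We characterise the attainable regret profiles on this scale exactly. In particular, no memoryless policy has polylogarithmic regret on every instance. In the worst case over $K$-armed instances, the optimal regret has order

$$\frac{T\ln K}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots},$$

with a leading constant that tends to $1$ as $K$ grows. The same policy attains this rate, and the corresponding optimal quantile-regret for every quantile at once. Carrying one bit across switches, or knowing $T$, reduces the worst-case regret to $\widetilde O(\sqrt{KT})$.

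## 1 Introduction

This paper studies regret minimisation in a multi-armed bandit when the experimenter keeps no record of the arms she has left. She must decide how long to stay with an arm without knowing how it compares with any other.

Roy Chaudhuri and Kalyanakrishnan (2019) obtained sub-linear regret while storing the statistics of $M\ge2$ arms. They observed that with $M=1$ a switch erases the experience gathered so far, and their experiments mostly favoured a larger memory over the classical policies of this kind. They left lower bounds under bounded arm memory open. We give matching upper and lower bounds for the case in which the erasure is complete. Below we fix the model and then list our results.

**Background and Problem Setup.** Each arm $a$ produces i.i.d. rewards in $[0,1]$ with mean $\mu_a$. A *finite instance* has $K\ge2$ arms and best mean $\mu^*$. Its *gap* is the difference between $\mu^*$ and the largest sub-optimal mean. In an *infinite instance*, anonymous arms are drawn from an unknown distribution $P_{\mathcal A}$. Our algorithms treat a finite instance by taking $P_{\mathcal A}$ uniform on $[K]=\{1,\dots,K\}$.

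**Cumulative Regret Minimisation.** With $a_t$ the arm pulled at time $t$, the regret against a level $\mu$ is

$$R_T[\mu]=T\mu-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$

The conventional regret is $R_T^*=R_T[\mu^*]$. The *quantile-regret* (Roy Chaudhuri and Kalyanakrishnan, 2018) is $R_T(\rho)=R_T[\mu_\rho]$, where $\mu_\rho=\inf\{x:P_{\mathcal A}(\mu_a\le x)\ge1-\rho\}$.

We call $\mu$ *$\rho$-reachable* if $P_{\mathcal A}(\mu_a\ge\mu)\ge\rho$. Thus $\mu_\rho$ is $\rho$-reachable, and in a finite instance $\mu^*$ is $1/K$-reachable.

**Memory Model.** We formalise the restriction studied by Herschkorn et al. (1996) and Peköz (2003).

**Definition (Memoryless policy).** Play is divided into *visits* $n=1,2,\dots$. Visit $n$ selects an arm and pulls it $\tau_n\in\{1,2,\dots,\infty\}$ times.

- In an infinite instance, the arm is drawn afresh from $P_{\mathcal A}$. In a finite instance, it is drawn afresh from any distribution on $[K]$ that depends only on $n$. This allows every fixed order.
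- The decision to end the visit depends only on $n$, the rewards of this visit, fresh random bits and, in a finite instance, the index of the arm.

Storage and computation within a visit are unrestricted. The policy does not see the total elapsed time, since that is a function of earlier rewards. Visits are therefore independent, and we regard all of them as defined whether or not play reaches them.

**Problem Definition.** We ask for the smallest regret of one memoryless policy as $T\to\infty$, both on each fixed instance and in the worst case. Two functions describe the answers:

$$\Phi(x)=\begin{cases}x,&0\le x\le1,\\ 1+\Phi(\ln x),&x>1,\end{cases}\qquad \Lambda(x)=\begin{cases}1,&1\le x\le e,\\ \ln x\cdot\Lambda(\ln x),&x>e.\end{cases}$$

Here $\Phi$ is a continuous version of $\log^*$, and $\Lambda(x)$ is the product of all iterated logarithms of $x$ that exceed $1$. The *fractional logarithm* of order $\alpha$ is

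$$\ln^{[\alpha]}T=\Phi^{-1}(\Phi(T)-\alpha).$$

Orders add under composition, and $\ln^{[1]}=\ln$. For $0<\alpha<1$, this function grows more slowly than every power of $T$ and faster than every power of $\ln T$.

**Definition (Depth).** The *depth* of a non-negative sequence $(R_T)$ is $\liminf_T(\Phi(T)-\Phi(R_T))$. Equivalently, it is the supremum of the $\alpha$ for which eventually $R_T\le\ln^{[\alpha]}T$. The depth of a policy on a finite instance is that of $R^*_T$.

Polynomial regret has depth $0$, and logarithmic regret has depth $1$.

**Contributions.**

1. In Section 4.1 we characterise the attainable depths. Along any increasing chain of means, the depths of consecutive pairs sum to at most $1$, and this is the only constraint. Our algorithm LINGER attains depth at least $\Delta$ on every instance with gap $\Delta$.
2. In Sections 4.2 and 5.1 we show that the optimal worst-case regret has order $T\ln K/\Lambda(T)$, and the optimal quantile-regret has order $T\ln(1/\rho)/\Lambda(T)$. The leading constants are sharp as $K\to\infty$ and $\rho\to0$. LINGER attains both without knowing $K$ or $\rho$.
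3. In Section 5.2 we show that one bit carried between visits gives regret $O(\sqrt{KT}\ln^2T)$, or alternatively polylogarithmic regret on every finite instance. A known horizon does the same. Hence no analogue of the doubling trick exists for memoryless policies.

## 2 Related Work

Finite-memory bandits go back to Robbins (1956) and Cover (1968). Herschkorn et al. (1996) showed that a memoryless policy maximises the almost sure average reward for Bernoulli arms from an unknown distribution. Peköz (2003) treated more general rewards. These are the closest results to ours, and they concern the limit of the average reward. Berry et al. (1997) and Bonald and Proutière (2013) obtained regret rates for non-recalling policies designed for a known distribution of means. In their setting the level to aim for is given in advance.

With a constant number of words carried between arms, Liau et al. (2018) achieve logarithmic regret on every finite instance. Roy Chaudhuri and Kalyanakrishnan (2019) achieve worst-case regret $\widetilde O(KM+K^{3/2}\sqrt T/M)$, and quantile-regret growing as roughly $T^{0.81}$. Later lower bounds combine limited memory with a limit on passes over the arms (Maiti et al., 2020; He et al., 2024) or on batches (Huang et al., 2026). We impose neither limit, and we know of no earlier matching regret bounds for memoryless policies on unknown instances.

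Several of our tools are classical. The change of measure in Lemma 4.3 follows the idea of Lai and Robbins (1985). The rounding step in Algorithm 1 adapts a device of Cover (1973). For fractional iteration, see Szekeres (1962). Fractional iterates also arise from composing bounds in circuit complexity (Miltersen et al., 1999), and the full sequence of iterated logarithms appears in unbounded search (Bentley and Yao, 1976).

## 3 Key Intuitions

Let $x_n(\mu)$ be the typical time that $n$ visits spend on arms of mean $\mu$. For a memoryless policy, this does not depend on which other arms are present. On an instance with means $\mu<\mu'$, the regret at time about $x_n(\mu')$ is therefore about $x_n(\mu)$.

It follows that regret functions *compose*. Logarithmic regret on both $(\mu_0,\mu_1)$ and $(\mu_1,\mu_2)$ would give $x_n(\mu_0)\lesssim\ln\ln x_n(\mu_2)$. That is too few pulls to rule out that an apparently poor arm is the best one. A single logarithm must thus be shared among all the gaps in $[0,1]$.

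Sharing it evenly means $\Phi(x_n(\mu))\approx\Phi(n)+\mu$. Differentiating gives $\partial_\mu\ln x_n(\mu)\approx\Lambda(x_n(\mu))$. Near time $T$, such a policy divides its pulls in proportion to $e^{\Lambda(T)\mu_a}$, and loses at most about $\ln K/\Lambda(T)$ per pull.

Two lemmas underlie the rigorous versions of these arguments. Their proofs are in Appendix A.

**Lemma 3.1.** *The function $\Phi$ is an increasing bijection of $[0,\infty)$, and $\Lambda$ is continuous, non-decreasing and unbounded. For $x\ge1$ we have $\Phi'(x)=1/(x\Lambda(x))$. For each fixed $c>0$, as $x\to\infty$,*

$$\Phi(x^c)-\Phi(x)\to0,\qquad \Phi(cx)-\Phi(x)\to0,\qquad \frac{\Lambda(x^c)}{\Lambda(x)}\to c,\qquad \Lambda(x)=(\ln x)^{1+o(1)}.$$

**Relation of Regret to Visit Lengths.** Fix a memoryless policy for $K$ arms. We use the following notation.

- $U_n$ is the total length of the first $n$ visits, so $U_n\ge n$ and $U_0=0$.
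- $S_n^b$ and $W_n^b$ are the parts of $U_n$ spent on arm $b$ and on the other arms, respectively.
- $\Pr_\mu$ is the law when every arm is Bernoulli with mean $\mu$.
- $\mathcal B(b,\mu,\mu')$, for $\mu<\mu'$, is the Bernoulli instance in which arm $b$ has mean $\mu'$ and all other arms have mean $\mu$.

**Lemma 3.2.** *Let $n,t\ge1$ and $t'\ge0$ be integers.*

*(a) On $\mathcal B(b,\mu,\mu')$,*

$$R^*_{t+t'}\ \ge\ (\mu'-\mu)\,t\,\Pr\nolimits_\mu(W_n^b\ge t)\,\Pr\nolimits_{\mu'}(S_{n-1}^b\le t').$$

*(b) The events $\{U_n\ge2t,\ W_n^b<t\}$, $b\in[K]$, are disjoint. In particular, if $\Pr_\mu(U_n\ge2t)\ge1/2$, then some $b$ has $\Pr_\mu(W_n^b\ge t)\ge1/4$.*

*(c) Under $\Pr_\mu$, for each $s$, the events $\{S_{n-1}^b>s\}$, $b\in[K]$, have non-positive pairwise covariances.*

## 4 Algorithm for Finite Bandit Instances

We present LINGER and show that it attains every attainable profile of positive depths. We then turn to the worst case.

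### 4.1 Algorithm and Regret Analysis

Put $u_n=\exp(\ln^2n)$ and $v_n=u_ne^{\sqrt n}$. For $y\in[0,1]$, interpolate between them on the scale of $\Phi$:

$$F_n(y)=\Phi^{-1}\big((1-y)\Phi(u_n)+y\,\Phi(v_n)\big).$$

> **Algorithm 1: LINGER($g$).**
> **Input:** a non-decreasing $g:[0,1]\to[0,1]$, with its discontinuities, if any, listed as $z_1,z_2,\dots$
>
> On visit $n$:
> 1. Draw an arm from $P_{\mathcal A}$ and pull it $\lceil u_n\rceil$ times. Let $\hat\mu$ be the average reward.
> 2. Let $z$ be the first $z_i$ within $1/n$ of $\hat\mu$. If there is none, let $z=\hat\mu$.
> 3. Stay until the visit has lasted $\lceil F_n(g(z))\rceil$ pulls.

We write LINGER for the choice $g(\mu)=\mu$, for which $z=\hat\mu$.

**Theorem 4.1 (Attainable depths).** *Fix $K\ge2$, and let $d(\mu,\mu')>0$ be given for all $0<\mu<\mu'<1$. The following are equivalent.*

1. *Some memoryless policy has, for all such $\mu,\mu'$, depth at least $d(\mu,\mu')$ on every $K$-armed instance with best mean $\mu'$ and largest sub-optimal mean $\mu$.*
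2. *Every chain $0<\mu_0<\dots<\mu_k<1$ satisfies $\sum_{i=1}^kd(\mu_{i-1},\mu_i)\le1$.*

The two directions rest on the next two lemmas, proved in Appendix B. The first also covers infinite instances.

**Lemma 4.2.** *Suppose $g(\mu)<g(\mu')$ and $P_{\mathcal A}(\mu_a\ge\mu')>0$. Let $N_T$ be the expected number of the first $T$ pulls that LINGER($g$) spends on arms of mean at most $\mu$. Then $(N_T)$ has depth at least $g(\mu')-g(\mu)$.*

Call a policy *consistent* if $R_T^*\le T^{o(1)}$ on every $\mathcal B(b,\mu,\mu')$ with $0<\mu<\mu'<1$.

**Lemma 4.3.** *For a consistent memoryless policy, let $D(\mu,\mu')$ be its least depth on $\mathcal B(b,\mu,\mu')$ over $b\in[K]$. Every chain $0<\mu_0<\dots<\mu_k<1$ satisfies $\sum_{i=1}^kD(\mu_{i-1},\mu_i)\le1$.*

**Proof of Theorem 4.1.** By Lemma 3.1, positive depth implies regret $T^{o(1)}$. So statement 1 implies statement 2 by Lemma 4.3.

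Conversely, assume statement 2. For $\mu\in(0,1)$, let $g(\mu)$ be the supremum of the sums of $d$ over chains ending at $\mu$. Put $g(0)=0$ and $g(1)=1$. Then $0\le g\le1$, and extending chains gives $g(\mu')\ge g(\mu)+d(\mu,\mu')$. Apply Lemma 4.2, noting that $R_T^*\le N_T$. ∎

**Corollary 4.4.** *On every finite instance with gap $\Delta$, LINGER incurs $R_T^*\le\ln^{[\Delta-o(1)]}T$. For each $\Delta\in(0,1)$, every consistent memoryless policy has depth at most $\Delta/(1-\Delta)$ on some Bernoulli instance with gap $\Delta$. No memoryless policy has polylogarithmic regret on all instances, even for $K=2$.*

*Proof.* The first claim follows from Lemma 4.2. For the second, apply Lemma 4.3 to a chain of $k=\lceil1/\Delta\rceil-1$ steps of size $\Delta$. Some step has depth at most $1/k\le\Delta/(1-\Delta)$. The last claim follows by taking $\Delta<1/2$. ∎

### 4.2 Worst-Case Lower Bound

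For a policy on $K$ arms, let $\overline R_T$ be the supremum of $R^*_T$ over all instances.

**Theorem 4.5.** *There are numbers $c_K\ge(\ln2)/40$, with $c_K\ge(1-o(1))\ln K$ as $K\to\infty$, such that every memoryless policy on $K$ arms satisfies*

$$\limsup_{T\to\infty}\frac{\Lambda(T)}T\,\overline R_T\ \ge\ c_K.$$

*This holds even if the supremum is restricted to the instances $\mathcal B(b,\mu,\mu')$.*

The main step shows that, under a low regret bound, a small increase in the mean multiplies the time spent, even with one visit fewer. Its proof is in Appendix B.

**Lemma 4.6.** *Suppose that, for some $c>0$ and all $T\ge T_1$, every $\mathcal B(b,\mu,\mu')$ has $R_T^*\le cT/\Lambda(T)$. Take either*

*(i) $p=1/2$, $G=2$ and $C=40$; or*

*(ii) $p=1-\eta$, $G=\lfloor\eta^2K/8\rfloor$ and $C=\frac{1+\eta}{(1-\eta)(1-2\eta)}$, where $0<\eta<1/4$ and $K\ge16/\eta^2$.*

*Then for integers $n\ge1$ and $t\ge T_1$, and for $\mu'=\mu+Cc/\Lambda(t)\le1$,*

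$$\Pr\nolimits_\mu(U_n\ge2t)\ge p\quad\Longrightarrow\quad\Pr\nolimits_{\mu'}(U_{n-1}\ge2Gt)\ge p.$$

**Proof of Theorem 4.5.** Assume the restricted limit superior is finite, and let $c$ exceed it. Then Lemma 4.6 applies. Take an integer $t_0\ge T_1$ and put

$$n=2t_0,\qquad t_j=G^jt_0,\qquad \mu_j=\sum_{i<j}\frac{Cc}{\Lambda(t_i)}.$$

We have $U_n\ge2t_0$ surely. If $\mu_n\le1$, then $n$ applications of the lemma give $\Pr_{\mu_n}(U_0\ge2t_n)\ge p$. This is impossible because $U_0=0$. Hence $\mu_n>1$.

By Lemma 3.1, $\Phi(t_j)-\Phi(t_{j-1})\ge\ln G/\Lambda(t_j)$. Therefore

$$1<Cc\left(\frac1{\Lambda(t_0)}+\frac{\Phi(t_n)-\Phi(t_0)}{\ln G}\right).$$

As $t_0\to\infty$,

$$\Phi(t_n)=1+\Phi(2t_0\ln G+\ln t_0)=1+\Phi(t_0)+o(1).$$

It follows that $c\ge(\ln G)/C$. Choice (i) gives $(\ln2)/40$. Choice (ii) with $\eta=1/\ln K$ gives $(1-o(1))\ln K$. ∎

This proof uses no change of measure, and it applies equally to deterministic rewards. The worst-case obstruction remains even if one pull reveals the mean.

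## 5 Algorithm for Infinite Bandit Instances

We now show that LINGER matches Theorem 4.5, and then measure the value of one bit.

### 5.1 Quantile-Regret Analysis

**Theorem 5.1.** *For every $\rho\in(0,1)$, every instance and every $\rho$-reachable level $\mu$, LINGER incurs*

$$R_T[\mu]\le\Big(\ln\frac1\rho+\frac3e+o(1)\Big)\frac T{\Lambda(T)}.$$

*The $o(1)$ term tends to zero as $T\to\infty$ and depends only on $T$ and $\rho$.*

*Proof.* We use the properties of $F_n$ in Lemma B.1. Call visit $n$ *accurate* if $\hat\mu$ is within $1/n$ of the mean of its arm. Fix $\eta\in(0,1)$ and define

$$T_0=T^{1-\eta},\qquad \beta=(1-\eta)\Lambda(T_0),\qquad n_0=\min\{n:v_n\ge T_0\},$$

$$\delta=\frac1{n_0},\qquad \Delta_0=2\delta+\frac{\ln(1/\rho)}\beta.$$

Since $\ln v_n=O(\sqrt n)$, we have $\delta=O(1/\ln^2T)=o(1/\Lambda(T))$.

For large $T$, every $n\ge n_0$ and all $0\le y\le y'\le1$,

$$F_n(y)\le T_0+F_n(y')\,e^{-\beta(y'-y)}.\tag{1}$$

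Indeed, if $F_n(y)\ge T_0$, then Lemma B.1(b) shows that $\ln F_n$ has derivative at least $\beta$ on $[y,y']$.

If $\mu\le\Delta_0$, the regret is at most $\Delta_0T$, which is within the bound obtained below. So assume $\mu>\Delta_0$ and put $f_n=F_n(\mu-\delta)$. Let $I_n$ indicate that visit $n$ begins within the first $T$ pulls, and let $\Delta_n$ be $\mu$ minus the mean of its arm. Then

$$R_T[\mu]\le\Delta_0T+\mathbb E\sum_nI_n(\Delta_n-\Delta_0)_+\tau_n.\tag{2}$$

Inaccurate visits contribute $O(1)$ by Lemma B.1(d). A visit with $n<n_0$ contributes at most $T_0+1$. For an accurate visit with $n\ge n_0$ and $\Delta_n>\Delta_0$, apply (1) with $y=\hat\mu\le\mu-\Delta_n+\delta$ and $y'=\mu-\delta$. Since $xe^{-\beta x}\le1/(e\beta)$,

$$(\Delta_n-\Delta_0)\tau_n\le T_0+1+f_n(\Delta_n-\Delta_0)e^{-\beta(\Delta_n-2\delta)}\le T_0+1+\frac{\rho f_n}{e\beta}.$$

Because $\tau_n\ge u_n$, at most $1+e^{\sqrt{\ln T}}=T^{o(1)}$ visits begin. Lemma C.1 gives

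$$\sum_{n\ge n_0}\mathbb E[I_n]f_n\le(3+o(1))\,T/\rho.$$

Substituting into (2),

$$R_T[\mu]\le2\delta T+T^{1-\eta+o(1)}+\Big(\ln\frac1\rho+\frac3e+o(1)\Big)\frac T\beta.$$

By Lemma 3.1, $\beta=((1-\eta)^2+o(1))\Lambda(T)$. All estimates are uniform over the instance and $\mu$, and $\eta$ is arbitrary. ∎

**Corollary 5.2 (Optimal worst-case rates).** *There is a universal $c_0>0$ such that, with the infimum taken over memoryless policies,*

$$c_0\ln K\ \le\ \inf\ \limsup_{T\to\infty}\frac{\Lambda(T)}T\,\overline R_T\ \le\ \ln K+\frac3e.$$

*The middle quantity is $(1+o(1))\ln K$ as $K\to\infty$. For $\rho<1/2$, both statements hold for the worst-case quantile-regret over infinite instances, with $1/\rho$ in place of $K$.*

*Proof.* The finite case and both upper bounds follow from Theorems 4.5 and 5.1. For the quantile lower bound, put $K=\lceil1/\rho\rceil-1\ge2$. Let a fraction $1/K>\rho$ of the arms be Bernoulli with mean $\mu'$, and the rest Bernoulli with mean $\mu<\mu'$. Then $\mu_\rho=\mu'$. Play has the same law as on $\mathcal B(b,\mu,\mu')$ with uniformly selected arms, so Theorem 4.5 applies. ∎

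### 5.2 One Bit of Memory

Now let the policy carry one bit between visits. Like the algorithm of Liau et al. (2018), Algorithm 2 rescans the arms against a reference level. Here that level is determined by the visit number alone.

> **Algorithm 2: DESCEND.**
> **Input:** $\rho$, and step sizes $w_j\in[2^{-j},1]$.
>
> For phases $j=1,2,\dots$:
> 1. Clear the bit. Put $\ell=2\ln(8^j/\rho)$ and $w=w_j$.
> 2. For $\theta=1-w,1-2w,\dots$, down to the first value $\theta\le0$, make $\lceil\ell/\rho\rceil$ visits as follows.
>    - Draw an arm. If the bit is set, pull it once and leave.
>    - Otherwise, leave as soon as the average $\hat\mu_s$ of its first $s$ rewards satisfies $\hat\mu_s+\sqrt{\ell/s}<\theta$.
>    - If the arm survives $\lceil\ell/w^2\rceil$ pulls, *accept* it: pull it $2^j$ more times and set the bit.

**Theorem 5.3.** *(a) With $w_j=\min\{1,\sqrt{\ell^3/(\rho2^j)}\}$, DESCEND incurs $R_T[\mu]=O(\sqrt{T/\rho}\,\ln^2T)$ for every $\rho$-reachable $\mu$ and every $T\ge3$. The constant is universal.*

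*(b) With $w_j=1/j$ and $\rho=1/K$, it incurs $R_T^*=O(\ln^5T)$ on each finite instance.*

*(c) If $T$ is known, each guarantee is attained by a memoryless policy.*

The proof is in Appendix C. With $\rho=1/K$, part (a) is within a factor $O(\ln^2T)$ of the unconstrained lower bound $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002).

## 6 Conclusion

We have determined the cost of forgetting everything at each switch. The optimal regret is a fractional logarithm on fixed instances, and has order $T\ln K/\Lambda(T)$ in the worst case. One two-stage rule attains both rates. One carried bit removes either obstruction, so it is the complete loss of information between visits that makes holding a single arm expensive.

Our results for LINGER are asymptotic, and we make no claim about its performance at practical horizons. The exact worst-case constant for a fixed $K$ remains open.

## Appendix A: Proofs from Section 3

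**Proof of Lemma 3.1.** The first assertions and the derivative follow from the recursions, by induction over the intervals $[1,e],[e,e^e],\dots$

For $c>1$ and $x>e$,

$$0\le\Phi(x^c)-\Phi(x)=\int_x^{x^c}\frac{dt}{t\Lambda(t)}\le\frac{(c-1)\ln x}{\Lambda(x)}=\frac{c-1}{\Lambda(\ln x)}\to0.$$

The case $c<1$ follows by substitution. The claim for $cx$ follows because eventually $\sqrt x\le cx\le x^2$.

Write $\ln_i$ for the $i$-fold logarithm, and let $k$ be the number of factors of $\Lambda(x)$. Since $\ln y\le y-1$, we have $k\le1+\ln\ln x$. Away from the endpoints of the intervals above,

$$\frac{x\Lambda'(x)}{\Lambda(x)}=\sum_{i=1}^k\frac1{\ln_1x\cdots\ln_ix}\le\frac k{\ln x}\to0.$$

Hence $\Lambda(cx)/\Lambda(x)\to1$ and $\Lambda(x)=x^{o(1)}$. Inserting these into $\Lambda(x)=\ln x\cdot\Lambda(\ln x)$ gives the last two claims. ∎

**Proof of Lemma 3.2.** We use the inequality of Harris (1960): two events that are increasing in the same finite family of independent, possibly infinite-valued, real random variables are non-negatively correlated.

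(a) Suppose $W_n^b\ge t$ and $S_{n-1}^b\le t'$. Let $i\le n$ be the first index with $W_i^b\ge t$. The visits before $i$ are finite and spend at most $t'$ pulls on $b$, and visit $i$ is not to $b$. So the $t$-th sub-optimal pull occurs by time $t+t'$.

To bound the probability of this event, represent each visit $i$ by three independent variables. Let $\xi_i$ indicate that it selects $b$, let $\sigma_i$ be its length given that it does, and let $\sigma_i'$ be its length given that it does not. With $0\cdot\infty=0$,

$$S^b_{n-1}=\sum_{i<n}\xi_i\sigma_i,\qquad W_n^b=\sum_{i\le n}(1-\xi_i)\sigma'_i.$$

Both $\{W_n^b\ge t\}$ and $\{S^b_{n-1}\le t'\}$ are increasing in $(-\xi_i,-\sigma_i,\sigma_i')_{i\le n}$. Their intersection therefore has probability at least the product of their probabilities. Finally, $W_n^b$ has the same law as under $\Pr_\mu$, and $S^b_{n-1}$ has the same law as under $\Pr_{\mu'}$.

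(b) For $b\ne b'$ we have $W_n^b+W_n^{b'}\ge U_n$, which gives disjointness. Since $K\ge2$, one of these events has at most half the probability of $\{U_n\ge2t\}$. This gives the second claim.

(c) For $b'\neq b$, use the same representation, with $\sigma'_i$ now the time that visit $i$ spends on $b'$ given that it does not select $b$. Harris's inequality shows that $\{S^b_{n-1}\le s\}$ and $\{S^{b'}_{n-1}>s\}$ are non-negatively correlated. ∎

## Appendix B: Proofs from Section 4

Recall that visit $n$ is *accurate* if $\hat\mu$ is within $1/n$ of the mean of its arm.

**Lemma B.1.** *The function $F_n(y)$ increases in both $n$ and $y$. As $n\to\infty$, uniformly in $y\in[0,1]$:*

*(a) $\Phi(F_n(y))=\Phi(n)+y+o(1)$.*

*(b) $\partial_y\ln F_n(y)=(1+o(1))\,\Lambda(F_n(y))$.*

*(c) $F_{n+1}(y)/F_n(y)\to1$.*

*(d) Given its arm, visit $n$ is inaccurate with probability at most $q_n=2e^{-2u_n/n^2}$. The expected total length of all inaccurate visits is bounded by a universal constant.*

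*Proof.* By Lemma 3.1,

$$\Phi(u_n)=1+\Phi(\ln^2n)=\Phi(n)+o(1),$$

$$\Phi(v_n)=1+\Phi(\ln^2n+\sqrt n)=\Phi(n)+1+o(1).$$

This gives (a). Differentiating the definition of $F_n$ gives $\partial_y\ln F_n=(\Phi(v_n)-\Phi(u_n))\Lambda(F_n)$, and hence (b).

For (c), treat $n$ as real. Then

$$\partial_n\ln F_n=\Lambda(F_n)\left[\frac{1-y}{\Lambda(u_n)}\cdot\frac{2\ln n}n+\frac y{\Lambda(v_n)}\Big(\frac{2\ln n}n+\frac1{2\sqrt n}\Big)\right].$$

This tends to zero uniformly, because $\Lambda(F_n)\le\Lambda(v_n)=n^{1/2+o(1)}$.

Part (d) follows from Hoeffding's inequality. The series $\sum_nq_n(v_n+1)$ converges because eventually $u_n\ge n^3$, while $\ln v_n=O(\sqrt n)$. ∎

**Proof of Lemma 4.2.** Fix $g(\mu)<\gamma<\gamma'<g(\mu')$ and put $p=P_{\mathcal A}(\mu_a\ge\mu')$.

**Step 1: rounding.** For large $n$, the inequality $\hat\mu\le\mu+1/n$ implies $g(z)\le\gamma$. If $g$ is continuous at $\mu$, this holds because $z\le\mu+2/n$.

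Otherwise $\mu=z_i$ for some $i$. If $\hat\mu<\mu-1/n$, then $z<\mu$. If not, then $\hat\mu$ is within $1/n$ of $z_i$. For large $n$ it is then not within $1/n$ of any of $z_1,\dots,z_{i-1}$, so $z=\mu$.

By symmetry, $\hat\mu\ge\mu'-1/n$ implies $g(z)\ge\gamma'$ for large $n$. Choose $n_1$ so that both implications hold, and $q_n\le1/2$, for all $n\ge n_1$.

**Step 2: counting pulls.** Let $m$ be the least $n\ge n_1$ with $F_n(\gamma')\ge T$. Then $m\to\infty$ with $T$. Independently, each visit $n\ge m$ lasts at least $T$ pulls with probability at least $p/2$. So visit $n>2m$ begins within the horizon with probability at most $(1-p/2)^{n/2}$. These visits contribute at most

$$\sum_n(1-p/2)^{n/2}(v_n+1)=O(1)$$

to $N_T$. The visits before $n_1$ and the inaccurate visits also contribute $O(1)$. Every remaining visit to an arm of mean at most $\mu$ lasts at most $1+F_{2m}(\gamma)$ pulls. For large $T$ we have $F_{2m}(\gamma)\ge u_{2m}\ge2m$, and so

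$$N_T\le O(1)+2m\big(1+F_{2m}(\gamma)\big)\le F_{2m}(\gamma)^3.$$

Lemmas 3.1 and B.1(a) now give $\Phi(N_T)\le\Phi(m)+\gamma+o(1)$. Since $T>F_{m-1}(\gamma')$, they also give $\Phi(T)\ge\Phi(m)+\gamma'-o(1)$. The depth is therefore at least $\gamma'-\gamma$, which can be taken arbitrarily close to $g(\mu')-g(\mu)$. ∎

**Proof of Lemma 4.3.** Write $R(T;\mu,\mu')$ for the largest regret on $\mathcal B(b,\mu,\mu')$ over $b$. It is non-decreasing in $T$, has depth $D(\mu,\mu')$, and is eventually at most $\sqrt T$.

**Step 1: visits are finite.** We claim that every visit is almost surely finite under every $\Pr_\mu$ with $\mu\in(0,1)$. If not, take the least $n$ for which this fails. For some $\mu$ and some arm $a$, visit $n$ then stays on $a$ forever with positive probability. Choose $b\ne a$ and $\mu'\in(\mu,1)$. On $\mathcal B(b,\mu,\mu')$ the earlier visits are almost surely finite, so the regret is linear. This contradicts consistency.

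Hence $U_n$ has a finite integer median $x_n(\mu)\ge n$ under $\Pr_\mu$.

**Step 2: an inequality for medians.** Let $\mu<\mu'$ and $\nu$ lie in $(0,1)$, and put

$$\kappa=\min\Big\{\frac{\mu'}\nu,\ \frac{1-\mu'}{1-\nu}\Big\}.$$

Feed the visits to arm $b$ from a single stream of rewards. The event $\{S_{n-1}^b\le x\}$ is determined by the policy's random bits and the first $x$ rewards of that stream. Comparing the probabilities of these rewards under $\mu'$ and $\nu$, and using $S^b_{n-1}\le U_n$, gives

$$\Pr\nolimits_{\mu'}\big(S^b_{n-1}\le x_n(\nu)\big)\ge\tfrac12\kappa^{x_n(\nu)}.$$

For $n\ge2$, take $t=\lfloor x_n(\mu)/2\rfloor\ge x_n(\mu)/3$ and $t'=x_n(\nu)$, and choose $b$ by Lemma 3.2(b). Lemma 3.2(a) yields

$$R\big(x_n(\mu)+x_n(\nu);\mu,\mu'\big)\ \ge\ \frac{\mu'-\mu}{24}\,x_n(\mu)\,\kappa^{x_n(\nu)}.\tag{3}$$

**Step 3: depths add.** Put $X_i=x_n(\mu_i)$, and let $n\to\infty$. Apply (3) with $\mu=\mu_{i-1}$ and $\nu=\mu'=\mu_i$, so that $\kappa=1$. Since the regret is eventually at most $\sqrt T$, we get $X_i\ge X_{i-1}$ for large $n$. Consequently,

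$$X_{i-1}=O\big(R(2X_i;\mu_{i-1},\mu_i)\big).$$

For any real $d_i\le D(\mu_{i-1},\mu_i)$, Lemma 3.1 gives $\Phi(X_i)-\Phi(X_{i-1})\ge d_i-o(1)$. Summing,

$$\Phi(X_k)-\Phi(X_0)\ge\sum_{i=1}^kd_i-o(1).\tag{4}$$

**Step 4: the total is at most one.** Apply (3) with $\mu=\mu_k$, $\nu=\mu_0$ and any fixed $\mu'\in(\mu_k,1)$. For large $n$,

$$\sqrt{2X_k}\ge\frac{\mu'-\mu_k}{24}\,X_k\,\kappa^{X_0}.$$

Thus $\ln X_k=O(X_0)$, and so $\Phi(X_k)\le1+\Phi(X_0)+o(1)$. Together with (4), this proves $\sum_id_i\le1$. ∎

**Proof of Lemma 4.6.** Lemma 3.2(a) and the monotonicity of $\Lambda$ give, for every $b$ and every integer $t'\ge0$,

$$\Pr\nolimits_\mu(W_n^b\ge t)\,\Pr\nolimits_{\mu'}(S^b_{n-1}\le t')\le\frac{t+t'}{Ct}.\tag{5}$$

(i) Choose $b$ by Lemma 3.2(b) and take $t'=4t$. Then (5) gives $\Pr_{\mu'}(S^b_{n-1}\le4t)\le1/2$. The claim follows because $U_{n-1}\ge S^b_{n-1}$.

(ii) By the disjointness in Lemma 3.2(b), all but at most $1/\eta$ arms have $\Pr_\mu(W_n^b\ge t)\ge1-2\eta$. For these arms, (5) with $t'=\lfloor\eta t\rfloor$ gives $\Pr_{\mu'}(S_{n-1}^b>\eta t)\ge\eta$.

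Let $Z$ count the arms with $S^b_{n-1}>\eta t$. Under $\Pr_{\mu'}$ we have $\mathbb EZ\ge\eta K-1\ge\eta K/2$, and Lemma 3.2(c) gives $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality,

$$\Pr\nolimits_{\mu'}(Z<\eta K/4)\le\frac4{\mathbb EZ}\le\frac8{\eta K}\le\eta.$$

Outside this event, $U_{n-1}\ge\eta tZ\ge\eta^2Kt/4\ge2Gt$. ∎

## Appendix C: Proofs from Section 5

**Lemma C.1.** *In the notation of the proof of Theorem 5.1,*

$$\sum_{n\ge n_0}\mathbb E[I_n]f_n\le(3+o(1))\,T/\rho,$$

*uniformly over the instance and $\mu$.*

*Proof.* Call a visit $n\ge n_0$ *good* if it is accurate and its arm has mean at least $\mu$. This event is independent of $I_n$. Its probability is at least $\rho'=\rho(1-\sup_{i\ge n_0}q_i)=(1-o(1))\rho$. A good visit lasts at least $f_n$ pulls.

Let $m$ be the least $n\ge n_0$ with $f_n\ge T$. Among the visits that begin within the horizon, all but the last also end within it. Since $f_n<T$ for $n_0\le n<m$,

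$$\sum_{n_0\le n<m}I_n\,\mathbf 1\{n\text{ is good}\}\,f_n\le2T.$$

Taking expectations, the terms with $n<m$ sum to at most $2T/\rho'$.

For $n\ge m$, a good visit exhausts the horizon, so $\mathbb E[I_n]\le(1-\rho')^{n-m}$. We also have $f_{m-1}<T$. When $m=n_0$, this follows from $f_{n_0-1}\le v_{n_0-1}<T_0$. By Lemma B.1(c), $f_n\le T(1+\zeta)^{n-m+1}$ for some $\zeta=o(1)$ that does not depend on the instance or on $\mu$. The terms with $n\ge m$ therefore sum to at most

$$\frac{(1+\zeta)T}{1-(1-\rho')(1+\zeta)}=(1+o(1))\frac T\rho.\qquad∎$$

**Proof of Theorem 5.3.** Charge each pull $(\mu-\mu_a)_+$. The charges are non-negative, so a bound for a whole phase also covers a truncated one.

**Step 1: a likely event.** Consider phase $j$, and put $N=\lceil\ell/\rho\rceil$ and $s_0=\lceil\ell/w^2\rceil$. There are at most $2/w$ thresholds, so the length of the phase is at most

$$L=2Ns_0/w+2^j\le9\ell^2e^{\ell/2}=O(e^\ell).$$

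Draw the arm and the first $s_0$ rewards of each visit in advance. Except with probability at most $2Le^{-2\ell}+e^{-\ell}$, both of the following hold.

- Every average $\hat\mu_s$ with $s\le s_0$ is within $\sqrt{\ell/s}$ of its mean.
- At the first threshold $\theta\le\mu$, some arm has mean at least $\mu$.

The exceptional event contributes $O(1)$ to the expected charge. We now assume both properties.

**Step 2: the charge of a phase.** An arm is accepted no later than the first threshold $\theta\le\mu$, and hence at some $\theta\ge\mu-w$. Its mean is at least $\theta-2w\ge\mu-3w$. Its additional pulls cost at most $3w2^j$.

A test of an arm with $\mu_a<\theta$ lasts at most

$$1+\frac{4\ell}{(\theta-\mu_a)^2}\le\frac{5\ell}{(\theta-\mu_a)^2}$$

pulls. Let $\Delta=\mu-\mu_a>0$. At a threshold $\theta\ge\mu+iw$ with $i\ge1$, the test costs at most $5\ell/(iw)$.

At most two other thresholds are tested. There, a test costs at most $2ws_0\le4\ell/w$ if $\Delta\le2w$. If $\Delta>2w$, then $\theta-\mu_a\ge\Delta/2$, and it costs at most $20\ell/\Delta\le10\ell/w$.

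The single-pull visits cost at most $2N/w$. Summing over visits and using $\ln(1/w)\le\ell$, the expected charge of the phase is at most

$$O\Big(\frac{\ell^3}{\rho w}\Big)+3w2^j.\tag{6}$$

On a finite instance with $\mu=\mu^*$ and gap greater than $3w$, the accepted arm is optimal, and the last term is absent.

**Step 3: summing over phases.** Every phase accepts an arm, since no arm is rejected at a threshold $\theta\le0$. So only the phases $j\le\lceil\log_2T\rceil$ matter.

For (a), we may assume $T\ge(\ln^4T)/\rho$, since otherwise the bound $R_T[\mu]\le T$ suffices. Then $\ell=O(\ln T)$, and (6) sums to

$$O\Big(\frac{\ln^4T}\rho+\sqrt{\frac{T\ln^3T}\rho}\Big)=O\big(\sqrt{T/\rho}\,\ln^2T\big).$$

For (b), the last term of (6) is absent in all but finitely many phases. The first term is $O(j^4)$ for fixed $K$, and it sums to $O(\ln^5T)$.

For (c), run only phase $\lceil\log_2T\rceil$. Acceptance exhausts the horizon, so the bit is never needed. ∎
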